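\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dB}{\,\mathrm{d}\overleftarrow{B}}
\newcommand{\dW}{\,\mathrm{d}\overrightarrow{W}}

\begin{document}

\title{Scalar Backward Doubly Stochastic Differential Equations without the Contraction Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we remove the contraction condition of Pardoux and Peng for scalar backward doubly stochastic differential equations (BDSDEs in short) whose generator does not depend on $z$. The coefficients are random and Lipschitz in $y$, and the two Brownian motions have arbitrary dimensions. The noise coefficient $g$ is only assumed to be continuous in $z$, with linear growth of rate less than one. We prove that every square integrable terminal value admits a solution on the given probability space. We also prove that a solution $(Y,Z)$ is the only one if and only if, almost everywhere, $|g(t,Y_t,z)-g(t,Y_t,Z_t)|\le|z-Z_t|$ for all $z$. Otherwise there is a continuum of solutions. Examples show that the growth rate cannot be raised to one, and that the uniqueness criterion fails for generators depending on $z$.
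\end{abstract}

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng [16], who used them to represent the solutions of stochastic partial differential equations (SPDEs in short). They have the form
\begin{equation}\label{general}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)\,\dd s+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\dW_s ,
\end{equation}
with a backward It\^o integral in $B$ and a forward one in $W$. The existence and uniqueness theorem of [16] rests on the \emph{contraction condition}
\begin{equation}\label{contraction}
|g(t,y,z)-g(t,y',z')|^2\le C|y-y'|^2+\alpha_0|z-z'|^2,\qquad \alpha_0<1 .
\end{equation}

Peng and Shi [17] later introduced fully coupled forward-backward doubly stochastic systems under a monotonicity hypothesis. Zhang and Shi [23] proved maximum principles for these systems and applied them to controlled SPDEs. The state equation in that application, [23, (5.3)], is a scalar BDSDE whose coefficients depend on a controlled diffusion. Strict monotonicity cannot hold for it, because the forward coefficients do not involve $(Y,Z)$. The remaining hypothesis, [23, (A1)], bounds the $z$-derivative of the noise coefficient by an arbitrary constant. This raises a basic question: what happens to existence and uniqueness when \eqref{contraction} is dropped?

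We answer this question for the scalar equation
\begin{equation}\label{eq}
Y_t=\xi+\int_t^Tf(s,Y_s)\,\dd s+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\dW_s,\quad 0\le t\le T .
\end{equation}
We assume that the data are square integrable, that $f$ and $g$ are Lipschitz in $y$, and that $g$ is continuous in $z$ with linear growth of rate less than one; see (H1) and (H2) below. Every bounded continuous function $g(z)$ is allowed. Under these assumptions we prove two results.

\begin{enumerate}
\item[(a)] Equation \eqref{eq} always has a solution in the sense of [16] (Theorem \ref{existence}).
\item[(b)] A solution $(Y,Z)$ is the only one if and only if, for almost every $(t,\omega)$,
\begin{equation}\label{criterion}
|g(t,Y_t,z)-g(t,Y_t,Z_t)|\le|z-Z_t|\qquad\text{for all }z\in\R^d .
\end{equation}
If \eqref{criterion} fails, there is a continuum of solutions (Theorem \ref{uniqueness}).
\end{enumerate}

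For instance, let $f=0$ and $g(z)=\lambda\sin z$. The equation is solvable for every $\lambda$. It is uniquely solvable if $|\lambda|\le1$, and for $|\lambda|>1$ it has a continuum of solutions even when $\xi=0$.

Much work has been devoted to weakening the assumptions of [16]. Shi, Gu and Liu [18] treated continuous generators, and Shi and Zhu [19] proved a Kneser-type theorem for them. Weaker conditions of other kinds, including quadratic growth, were studied by Lin [14], by Hu, Wen and Xiong [8] and by Gao, Hu and Wen [5]. These papers allow far more general generators than we do, but they keep a strict contraction in $z$ for $g$. For SPDEs, the monotonicity method of Krylov and Rozovskii [13] reaches the borderline of the corresponding parabolicity condition under a coercivity assumption. We know of no earlier existence theorem for \eqref{general} with a general continuous dependence of $g$ on $z$, and of no earlier necessary and sufficient condition for uniqueness in that setting.

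Where $|\partial_zg|>1$, the associated SPDE is backward parabolic. The closest deterministic results are therefore those of H\"ollig [7], Zhang [22] and Kim and Yan [10] on forward-backward heat equations. Our proof is a form of convex integration. It follows Tartar's idea [20] of separating a linear equation from a pointwise constraint, and it uses the Baire category method in the form due to Kirchheim [11]; see also [2] and [4]. Two ingredients make this method work for BDSDEs. The first is an extension lemma, modelled on those of Kirszbraun [12] and of Debrunner and Flor [3]. It produces coefficients that are $1$-Lipschitz in $z$ and whose graphs lie in a suitable hull of the graph of $g$. The second is a construction of small doubly stochastic It\^o processes whose integrands oscillate among prescribed values. We do not treat systems, and existence for generators depending on $z$ remains open.

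Section 2 contains the assumptions and the known results that we use. In Section 3 we solve the equation at the critical Lipschitz constant. Section 4 proves existence and Section 5 proves the uniqueness criterion. Section 6 gives an application to controlled systems and three examples.

\section{Statement of the problems}

Let $W$ and $B$ be independent Brownian motions with values in $\R^d$ and $\R^l$, on a complete probability space $(\Omega,\mathcal F,P)$. Write $\mathcal F^W_t$ and $\mathcal F^B_{t,T}$ for the completed $\sigma$-fields generated by $(W_r)_{r\le t}$ and by $(B_r-B_t)_{t\le r\le T}$. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$.

Let $\mathcal P$ be the $\dd t\otimes\dd P$-completion of the $\sigma$-field of measurable subsets of $[0,T]\times\Omega$ whose $t$-section belongs to $\mathcal F_t$ for almost every $t$. The expressions ``a.e.'' and ``in measure'', the measure $|A|$ of a set and the norms $\|\cdot\|_p$ all refer to $\dd t\otimes\dd P$. We denote by $M^2$ the space of square integrable $\mathcal P$-measurable processes. The space $S^2$ consists of the continuous ones with $\E\sup_t|Y_t|^2<\infty$. We also put
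\[
\|Y\|_*=\sup_{0\le t\le T}\E|Y_t| .
\]
A solution of \eqref{eq} is a pair $(Y,Z)\in S^2\times M^2$, with values in $\R\times\R^d$, that satisfies the equation. We make the following assumptions.

\begin{enumerate}
\item[\textbf{(H1)}] The coefficients $f(t,y)\in\R$ and $g(t,y,z)\in\R^l$ are $\mathcal P$-measurable for each $(y,z)$, the function $g$ is continuous in $z$, and for some constant $L$,
\[
|f(t,y)-f(t,y')|+|g(t,y,z)-g(t,y',z)|\le L|y-y'| .
\]
\item[\textbf{(H2)}] We have $\xi\in L^2(\Omega,\mathcal F_T,P)$ and $f(\cdot,0)\in M^2$. There are a nonnegative $a\in M^2$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{growth}
|g(t,y,z)|^2\le L^2(a_t+|y|)^2+\alpha|z|^2 .
\end{equation}
\end{enumerate}

These assumptions are in force in Sections 2--5. Enlarging $L$ and $a$, we suppose that $L\ge1$ and $a\ge4$. We write $\rho_t(y,z)=a_t+|y|+|z|$. The letter $C$ denotes constants that may change from line to line.

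The following indefinite form on $\R^d\times\R^l$ is used throughout:
\[
Q\big((z,u),(z',u')\big)=\langle z,z'\rangle-\langle u,u'\rangle,\qquad Q(m)=Q(m,m).
\]

\begin{definition}
A real process $Y\in S^2$ is an It\^o process with drift $\phi\in M^2$ and integrand $\zeta=(Z,U)\in M^2$ if
\begin{equation}\label{itoprocess}
Y_t=Y_T+\int_t^T\phi_s\,\dd s+\int_t^TU_s\dB_s-\int_t^TZ_s\dW_s,\qquad0\le t\le T.
\end{equation}
\end{definition}

The next proposition is taken from [16, Theorem 1.1 and Lemma 1.3].

\begin{proposition}\label{PP}
\emph{(i)} If $g$ also satisfies \eqref{contraction}, then \eqref{eq} has a unique solution.

\emph{(ii)} Let $Y^1,\dots,Y^k$ be It\^o processes with drifts $\phi^i$ and integrands $\zeta^i$, and let $\Psi\in C^2(\R^k)$. Then $\Psi(Y^1,\dots,Y^k)$ satisfies \eqref{itoprocess} with integrand $\sum_i\partial_i\Psi\,\zeta^i$ and drift $\sum_i\partial_i\Psi\,\phi^i-\frac12\sum_{i,j}\partial_{ij}\Psi\,Q(\zeta^i,\zeta^j)$. In particular, if $\eta\in C^2(\R)$ and $\eta''$ is bounded, then
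\begin{equation}\label{ito}
\E\eta(Y_t)=\E\eta(Y_T)+\E\int_t^T\Big[\eta'(Y_s)\phi_s-\frac12\eta''(Y_s)Q(\zeta_s)\Big]\dd s .
\end{equation}
\end{proposition}

We also need three classical results. They can be found in [1, Theorem III.22], [6] and [9, Theorem 24.14], respectively.

\begin{proposition}\label{tools}
\emph{(i)} Let $E$ be a Polish space. Every set in $\mathcal P\otimes\mathcal B(E)$ with nonempty $(t,\omega)$-sections contains the graph of a $\mathcal P$-measurable map.

\emph{(ii)} Let $D\subset\R^r$ be nonempty, compact and convex, and let $F:D\to\R^r$ be continuous. There is $\mu\in D$ with $\langle F(\mu),\mu'-\mu\rangle\ge0$ for all $\mu'\in D$.

\emph{(iii)} Consider a pointwise limit of a sequence of continuous maps from a complete metric space into a separable Hilbert space. Its points of continuity form a dense $G_\delta$ set.
\end{proposition}

A \emph{cell} is a set $(s,t]\times E$ with $E\in\mathcal F^W_s\vee\mathcal F^B_{t,T}$. The finite unions of cells form an algebra of subsets of $(0,T]\times\Omega$. Let $\mathcal I$ be the set of It\^o processes $Y$ with $Y_T=\xi$ and drift $f(\cdot,Y)$.

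\begin{lemma}\label{basic}
\emph{(i)} The cells generate $\mathcal P$ up to null sets.

\emph{(ii)} A process $Y\in\mathcal I$ determines its integrand, which we denote by $\zeta(Y)$.

\emph{(iii)} Let $K>0$. The processes $Y\in\mathcal I$ whose integrands satisfy
\begin{equation}\label{Kgrowth}
|U|^2\le K^2(a+|Y|)^2+\alpha|Z|^2\quad\text{a.e.}
\end{equation}
are bounded in $M^2$, and so are their integrands.

\emph{(iv)} Suppose that $Y^n\in\mathcal I$ and $\zeta(Y^n)$ are bounded in $M^2$, and that $\|Y^n-Y\|_*\to0$. Then a version of $Y$ belongs to $\mathcal I$, and $\zeta(Y^n)\to\zeta(Y)$ weakly in $M^2$.
\end{lemma}

\begin{proof}
(i) Let $v\in M^2$ have zero integral over every cell. For rational $s<t$ we get $\E[v_r\mid\mathcal F^W_s\vee\mathcal F^B_{t,T}]=0$ for almost every $r\in(s,t)$. Letting $s\uparrow r$ and $t\downarrow r$ gives $v=0$.

(ii) The difference $(Z,U)$ of two integrands satisfies $\int_s^tZ\dW=\int_s^tU\dB$. Multiply by $1_E(W_t-W_s)$, where $(s,t]\times E$ is a cell. The backward integral is centred given $\mathcal F^W_T\vee\mathcal F^B_{t,T}$, so $\E[1_E\int_s^tZ_r\,\dd r]=0$. Thus $Z=0$, and then $U=0$.

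(iii) Use \eqref{ito} with $\eta(r)=r^2$ and Gronwall's lemma.

(iv) The stochastic integrals are weakly continuous on $M^2$. Hence every weak limit point of $\zeta(Y^n)$ is an integrand of $Y$, and (ii) applies.
\end{proof}

\section{Solvability of BDSDEs at the critical Lipschitz constant}

The usual $L^2$ estimate for the difference of two solutions does not close when $\alpha_0=1$. We replace it by an $L^1$ estimate, using the functions of Yamada and Watanabe [21].

\begin{lemma}\label{stability}
Let $\Delta$ be an It\^o process with drift $\phi$ and integrand $\zeta$. Suppose that, for some nonnegative integrable processes $k,e_1,e_2$,
\[
|\phi|\le L|\Delta|+e_1,\qquad\text{and}\qquad -Q(\zeta)\le k|\Delta|+e_2\ \text{ on }\{|\Delta|\le1\}.
\]
Then for every $\varepsilon\in(0,1)$, with a constant $C_\varepsilon$ depending only on $\varepsilon$,
\[
\|\Delta\|_*\le e^{LT}\Big(\E|\Delta_T|+\varepsilon(1+\|k\|_1)+\|e_1\|_1+C_\varepsilon\|e_2\|_1\Big).
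\]
\end{lemma}

\begin{proof}
Since $\int_{0}^{\varepsilon}\dd r/r=\infty$, there is an even convex $\eta\in C^2(\R)$ such that $\eta''$ is supported in $[-\varepsilon,\varepsilon]$ and
\[
|r|-\varepsilon\le\eta(r)\le|r|,\qquad|\eta'(r)|\le1,\qquad|r|\eta''(r)\le\varepsilon .
\]
Apply \eqref{ito} and Gronwall's lemma, with $C_\varepsilon=\sup\eta''$.
\end{proof}

We record an elementary bound. Let $K\ge1$, and let $m=(z,u)$ satisfy $|u|^2\le K^2(a+|y|)^2+\alpha|z|^2$. Let $m'=(z',u')$ satisfy the same bound with $y'$ in place of $y$. Put $\rho=\rho(y,z)$ and $\rho'=\rho(y',z')$. Then
\begin{equation}\label{crude}
-Q(m-m')\le8K^2\max(1,|y-y'|)\,\rho\rho' .
\end{equation}
Indeed, $-Q(m)\le K^2(a+|y|)^2\le K^2\rho\,(\rho'+|y-y'|)$, the same holds with the roles exchanged, and $|Q(m,m')|\le2K^2\rho\rho'$.

\begin{theorem}[\textbf{The critical case}]\label{critical}
Let $\xi$ and $f$ be as in (H1)--(H2). Let $h(t,y,z)$ be $\mathcal P$-measurable for each $(y,z)$. Suppose that a.e.\ it satisfies the bound \eqref{growth} and, for a constant $\kappa$ and all $y,y',z,z'$,
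\begin{equation}\label{C}
|h(t,y,z)-h(t,y',z')|^2\le|z-z'|^2+\kappa|y-y'|\,\rho_t(y,z)\rho_t(y',z').
\end{equation}
Then \eqref{eq}, with $h$ in place of $g$, has a unique solution.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{stability} with $e_1=e_2=0$, and Lemma \ref{basic}(ii).

\emph{Step 1: approximation.} Let $\pi_n$ be the projection onto the ball of radius $n$, and let $\vartheta$ be a smooth probability density supported in $[-1,1]$. Put
\[
h_n(t,y,z)=\Big(1-\frac1n\Big)1_{\{a_t\le n\}}\int h\Big(t,\pi_ny-\frac rn,\pi_nz\Big)\vartheta(r)\,\dd r .
\]
This coefficient is bounded, Lipschitz in $y$ and $(1-1/n)$-Lipschitz in $z$. Proposition \ref{PP} gives a solution $Y^n$ with integrand $\zeta^n=(Z^n,U^n)$. It satisfies \eqref{Kgrowth} with $K=2L$, so $\rho^n=\rho(Y^n,Z^n)$ is bounded in $M^2$. Passing to a subsequence, we assume that $\rho^n\to\bar\rho$ weakly. By \eqref{C} and the bound on $\rho^n$,
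\[
\theta^n:=\min\big(1,|U^n-h(\cdot,Y^n,Z^n)|\big)\to0\quad\text{in measure}.
\]

\emph{Step 2: convergence of $Y^n$.} On $\{|Y^n-Y^j|\le1\}$ we have
\begin{equation}\label{pair}
-Q(\zeta^n-\zeta^j)\le C\big(|Y^n-Y^j|+\theta^n+\theta^j\big)\rho^n\rho^j .
\end{equation}
This follows from \eqref{C} where $\theta^n,\theta^j<1$, and from \eqref{crude} elsewhere. For fixed $n$, we have $\|\theta^j\rho^n\|_2\to0$ as $j\to\infty$. Lemma \ref{stability} therefore gives
\[
\limsup_{j\to\infty}\|Y^n-Y^j\|_*\le C\varepsilon+CC_\varepsilon\,\E\int_0^T\theta^n\rho^n\bar\rho\,\dd t .
\]
The last integral tends to zero as $n\to\infty$, because $\|\theta^n\bar\rho\|_2\to0$. Hence $\lim_n\limsup_j\|Y^n-Y^j\|_*=0$, and $(Y^n)$ is a Cauchy sequence. By Lemma \ref{basic}, its limit $Y$ belongs to $\mathcal I$, and $\zeta^n$ converges weakly to $\zeta(Y)=\zeta=(Z,U)$.

\emph{Step 3: identification of $U$.} We use Minty's argument [15]. Choose a convex $\eta\in C^2$ with $\eta(0)=0$, $\eta''(0)=1$ and $\eta''=0$ outside $[-1,1]$. The processes $\chi^n=\eta''(Y^n-Y)$ are uniformly bounded and tend to $1$ in measure. Since $\eta$ is Lipschitz, \eqref{ito} gives
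\[
\E\int_0^T\chi^nQ(\zeta^n-\zeta)\,\dd t\to0 .
\]
Put $\zeta^0=(Z,h(\cdot,Y,Z))$. Expanding the square and using the weak convergence, we obtain
\[
\E\int_0^T\chi^nQ(\zeta^n-\zeta^0)\,\dd t\to\E\int_0^TQ(\zeta-\zeta^0)\,\dd t=-\|U-h(\cdot,Y,Z)\|_2^2 .
\]
The pointwise inequality \eqref{pair} also holds with $(Y,\zeta^0,0)$ in place of $(Y^j,\zeta^j,\theta^j)$. Moreover, $\chi^n(|Y^n-Y|+\theta^n)\rho(Y,Z)\to0$ in $M^2$. So the last limit is nonnegative, and $U=h(\cdot,Y,Z)$.
\end{proof}

\section{An existence theorem for BDSDEs with continuous noise coefficient}

We first enlarge the graph of $g$ to a set that contains the graphs of many functions satisfying \eqref{C}. We then show that generic solutions of the enlarged problem solve \eqref{eq}.

\subsection{The relaxed coefficient}

Fix $(t,\omega)$ and omit it from the notation. Put $\gamma_y(z)=(z,g(y,z))$. A \emph{state} is a pair $p=(y,\nu)$, where $y\in\R$ and $\nu$ is a probability measure on $\R^d$ with finite second moment. Define
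\[
m(p)=\int\gamma_y\,\dd\nu,\qquad V(p)=\int Q\big(\gamma_y-m(p)\big)\dd\nu,\qquad c(p)=a+|y|+\int|z|\,\dd\nu .
\]
Thus $V(p)$ is the variance of $z$ minus the variance of $g(y,z)$ under $\nu$. For every $x\in\R^{d+l}$,
\begin{equation}\label{steiner}
\int Q(\gamma_y-x)\,\dd\nu=V(p)+Q\big(m(p)-x\big).
\end{equation}
We call $p$ \emph{admissible} if $V(p)\le0$, and we set
\[
\K(y)=\{m(y,\nu):\ (y,\nu)\text{ is admissible}\}.
\]
Dirac measures show that $\K(y)$ contains the graph of $g(y,\cdot)$.

Write $m(p)=(\bar z,\bar u)$. For every state, \eqref{growth} gives
\begin{equation}\label{coercive}
V(p)\ge(1-\alpha)\int|z-\bar z|^2\dd\nu+|\bar u|^2-L^2(a+|y|)^2-\alpha|\bar z|^2 .
\end{equation}
For an admissible state it follows that
\begin{equation}\label{hullgrowth}
|\bar u|^2\le L^2(a+|y|)^2+\alpha|\bar z|^2,\qquad\rho(y,\bar z)\le c(p)\le C_0\,\rho(y,\bar z),
\end{equation}
where $C_0=1+L(1-\alpha)^{-1/2}$.

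\begin{lemma}\label{closed}
Let $p_n$ be admissible states with bounded $(y_n,\bar z_n)$. There is an admissible state $p=(y,\nu)$ such that $(y_n,m(p_n),c(p_n))\to(y,m(p),c(p))$ along a subsequence. In particular, $\{(y,m):m\in\K(y)\}$ is closed. Moreover, the set $\{u:(z,u)\in\K(y)\}$ is convex for every $(y,z)$.
\end{lemma}

\begin{proof}
By \eqref{coercive} the second moments are bounded. So, along a subsequence, $y_n\to y$ and $\nu_n\to\nu$ weakly, and $m$ and $c$ converge. The function $Q(\gamma_y(z))$ is continuous and is bounded below for bounded $y$. Hence $V(p)\le\liminf V(p_n)\le0$.

For the last assertion, mix two admissible states that have the same $(y,\bar z)$, with weights $1-\theta$ and $\theta$. By \eqref{steiner}, the mixture has
\[
V=(1-\theta)V(p_0)+\theta V(p_1)-\theta(1-\theta)|\bar u_0-\bar u_1|^2\le0 .\qedhere
\]
\end{proof}

Put $\Lambda=8L^2$. Two states $p=(y,\nu)$ and $p'=(y',\nu')$ are \emph{compatible} if
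\[
F(p,p'):=Q\big(m(p)-m(p')\big)+\Lambda|y-y'|\,c(p)c(p')\ge0 .
\]

\begin{lemma}[\textbf{Extension}]\label{extension}
Let $p_1,\dots,p_r$ be admissible and pairwise compatible, and let $(y,z)\in\R\times\R^d$. There is an admissible state $(y,\nu)$, with $\nu$ of mean $z$, that is compatible with every $p_i$.
\end{lemma}

\begin{proof}
Write $p_i=(y_i,\nu_i)$, $m_i=m(p_i)=(z_i,u_i)$, $c_i=c(p_i)$ and $d_i=|y-y_i|$. If $d_i\ge1$, then every admissible $(y,\nu)$ is compatible with $p_i$, by \eqref{crude} and \eqref{hullgrowth}. We may therefore discard these states and assume that $d_i\le1$ for all $i$. If no state is left, take $\nu=\delta_z$.

For $\mu\in[0,\infty)^r$ put
\[
\lambda_0=\Big(1+\sum_i\mu_i\Big)^{-1},\qquad\lambda_i=\lambda_0\mu_i,\qquad z_0=z+\sum_i\mu_i(z-z_i).
\]
All sums in this proof run from $1$ to $r$. The measure $\nu_\mu=\lambda_0\delta_{z_0}+\sum_i\lambda_i\nu_i$ has mean $z$. Let $p_\mu=(y,\nu_\mu)$ and $F_i(\mu)=F(p_\mu,p_i)$. We claim that
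\begin{equation}\label{key}
V(p_\mu)\le\sum_i\mu_iF_i(\mu).
\end{equation}

\emph{Step 1: proof of \eqref{key}.} Write $m=m(p_\mu)$, $c=c(p_\mu)$, $m_0=\gamma_y(z_0)$, $c_0=\rho(y,z_0)$ and $S=\sum_i\lambda_ic_id_i$. Recall that $|g|\le L\rho$ and that $c_0,c_i\ge4$. By (H1), \eqref{steiner} and $V(p_i)\le0$,
\begin{align*}
\int Q(\gamma_y-m_0)\,\dd\nu_i&\le\int Q(\gamma_{y_i}-m_0)\,\dd\nu_i+2L^2d_i(c_i+c_0)\\
&\le Q(m_i-m_0)+L^2d_ic_ic_0 .
\end{align*}
Using \eqref{steiner} again, we get
\begin{equation}\label{VJ}
V(p_\mu)\le J+L^2c_0S,\qquad J:=\sum_i\lambda_iQ(m_i-m_0)-Q(m-m_0).
\end{equation}

The vector $e=m-\lambda_0m_0-\sum_i\lambda_im_i$ has zero $z$-component, so $Q(e)=-|e|^2$. Also $|e|\le L\sum_i\lambda_id_i\le LS/4$. Expanding the squares around $m_0$ gives the identity
\[
\lambda_0J=\sum_i\lambda_iQ(m_i-m)-\frac12\sum_{i,j}\lambda_i\lambda_jQ(m_i-m_j)+|e|^2 .
\]
Since the $p_i$ are pairwise compatible, it follows that
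\begin{equation}\label{J}
\lambda_0J\le\sum_i\lambda_iF_i(\mu)-\Lambda cS+\frac\Lambda2\sum_{i,j}\lambda_i\lambda_jc_ic_j|y_i-y_j|+\frac{L^2S^2}{16}.
\end{equation}

We always have $|y_i-y_j|\le d_i+d_j$. If $y_i$ and $y_j$ lie on the same side of $y$, then
\[
|y_i-y_j|=d_i+d_j-2\min(d_i,d_j)\le d_i+d_j-2d_id_j .
\]
Split $S=S_++S_-$ according to the side. Then
\[
\frac12\sum_{i,j}\lambda_i\lambda_jc_ic_j|y_i-y_j|\le S\sum_j\lambda_jc_j-S_+^2-S_-^2\le S\sum_j\lambda_jc_j-\frac{S^2}2 .
\]
Furthermore,
\[
c\ge\lambda_0c_0+\sum_j\lambda_j(c_j-d_j)\ge\lambda_0c_0+\sum_j\lambda_jc_j-\frac S4 .
\]
Inserting these two bounds in \eqref{J} gives
\[
\lambda_0J\le\sum_i\lambda_iF_i(\mu)-\Lambda\lambda_0c_0S-\Big(\frac\Lambda4-\frac{L^2}{16}\Big)S^2 .
\]
Together with \eqref{VJ}, this proves \eqref{key}.

\emph{Step 2: choice of $\mu$.} Apply Proposition \ref{tools}(ii) to the continuous map $(F_i)_i$ on $\{\mu\ge0:\sum_i\mu_i\le R\}$, and let $\mu$ be the point obtained. The choice $\mu'=0$ gives $\sum_i\mu_iF_i(\mu)\le0$, so $p_\mu$ is admissible by \eqref{key}. Next take for $\mu'$ the $j$-th unit vector multiplied by $R$. By \eqref{key} and \eqref{coercive},
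\[
RF_j(\mu)\ge\sum_i\mu_iF_i(\mu)\ge V(p_\mu)\ge-L^2(a+|y|)^2-\alpha|z|^2 .
\]
Let $R\to\infty$ and apply Lemma \ref{closed}.
\end{proof}

The next lemma concerns points $m\in\K(y)$ outside the graph of $g$. It supplies two points through which the graph of a $1$-Lipschitz function can pass, and every such graph must miss $m$.

\begin{lemma}\label{avoid}
Let $m=(z,u)\in\K(y)$ with $u\ne g(y,z)$, and let $r=d+l+2$. There are a probability vector $(w_1,\dots,w_r)$ with $w_1>0$, points $z_1,\dots,z_r\in\R^d$ and a point $m'\in\K(y)$ such that
\begin{gather}
\sum_iw_i\gamma_y(z_i)=m,\qquad\sum_iw_iQ\big(\gamma_y(z_i)-m\big)\le0,\label{atoms}\\
Q\big(m'-\gamma_y(z_1)\big)\ge0,\qquad Q(m'-m)<0.\label{miss}
\end{gather}
\end{lemma}

\begin{proof}
Let $m=m(y,\nu)$ with $(y,\nu)$ admissible. The $\nu$-mean of the map $(\gamma_y,Q(\gamma_y-m))$ lies in the convex hull of its range. Carath\'eodory's theorem gives \eqref{atoms}. Consider only the indices with $w_i>0$, and put $v_i=\gamma_y(z_i)-m$. These vectors are nonzero. If some $Q(v_i)<0$, relabel so that $i=1$ and take $m'=\gamma_y(z_1)$.

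Otherwise $Q(v_i)=0$ for all these indices. Put $b=\gamma_y(z)-m$, so that $Q(b)<0$. Since $\sum_iw_iv_i=0$, we can relabel so that $Q(b,v_1)\le0$. Write $v_1=(\sigma,\tau)$, where $|\sigma|=|\tau|>0$. Let $b'=\gamma_y(z-R\sigma)-m$. By \eqref{growth},
\[
Q(b',v_1)\le-(1-\sqrt\alpha)R|\sigma|^2+O(1)\qquad\text{as }R\to\infty .
\]
Fix $R$ with $Q(b',v_1)<0$. Then fix $\beta>0$ so small that $Q(b)+\beta Q(b')<0$ and that the vector $x=b+\beta b'$ satisfies $Q(x)<0$. Note that $Q(x,v_1)<0$.

For small $\lambda>0$, let
\[
\nu'=(1-\lambda-\lambda\beta)\nu+\lambda\delta_z+\lambda\beta\delta_{z-R\sigma},\qquad m'=m(y,\nu')=m+\lambda x .
\]
By \eqref{steiner}, $V(y,\nu')\le\lambda\big(Q(b)+\beta Q(b')\big)-\lambda^2Q(x)<0$. Hence $m'\in\K(y)$. Finally,
\[
Q(m'-m)=\lambda^2Q(x)<0,\qquad Q\big(m'-\gamma_y(z_1)\big)=-2\lambda Q(x,v_1)+\lambda^2Q(x)>0 .\qedhere
\]
\end{proof}

We now restore the variable $(t,\omega)$ and write $\K_t(y)$. The states form a Polish space for the quadratic Wasserstein distance. The functions $m$, $V$ and $c$ are $\mathcal P$-measurable in $(t,\omega)$ and continuous in the state. By Proposition \ref{tools}(i), the objects in Lemmas \ref{extension} and \ref{avoid}, including states that represent points of $\K_t(y)$, can be chosen $\mathcal P$-measurably when the data are $\mathcal P$-measurable.

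\begin{definition}
A relaxed solution is a process $Y\in\mathcal I$ such that $\zeta(Y)_t\in\K_t(Y_t)$ a.e. The set of relaxed solutions is denoted by $\mathcal R$.

A selection is a function $h(t,y,z)$, $\mathcal P$-measurable for each $(y,z)$, with the following properties a.e. It satisfies \eqref{C} with $\kappa=\Lambda C_0^2$, and $(z,h(t,y,z))\in\K_t(y)$ for all $(y,z)$.
\end{definition}

By \eqref{hullgrowth} and Theorem \ref{critical}, the equation with a selection $h$ as its noise coefficient has a unique solution. We denote its first component by $Y^h$. Then $Y^h\in\mathcal R$.

\begin{lemma}\label{selection}
Let $\bar y$, $m_1=(z_1,u_1)$ and $m_2=(z_2,u_2)$ be $\mathcal P$-measurable. Suppose that $m_1,m_2\in\K(\bar y)$ and $Q(m_1-m_2)\ge0$ a.e. Then there is a selection $h$ with $h(\cdot,\bar y,z_i)=u_i$ a.e.\ for $i=1,2$. In particular, $\mathcal R$ is nonempty, and every $Y\in\mathcal R$ equals $Y^h$ for some selection $h$.
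\end{lemma}

\begin{proof}
Choose measurable admissible states $(\bar y,\nu_i)$ representing $m_1$ and $m_2$. They are compatible. Enumerate the rational points $(y,z)$, and add a measurable state for each of them in turn by Lemma \ref{extension}. Write its mean $m$ as $(z,h(t,y,z))$.

Compatibility and \eqref{hullgrowth} give \eqref{C} at the rational points. So $h$ extends by continuity, and the extension is a selection by Lemma \ref{closed}. Compatibility with the first two states gives $h(\cdot,\bar y,z_i)=u_i$ when the rational points tend to $(\bar y,z_i)$.

For the last assertions, take $\bar y=0$ and $m_1=m_2=\gamma_0(0)$, or $\bar y=Y$ and $m_1=m_2=\zeta(Y)$.
\end{proof}

\subsection{Small It\^o processes with oscillating integrands}

A family $(w_i,v_i)_{i\le r}$, where $w$ is a probability vector and $v_i\in\R^{d+l}$, is called \emph{balanced} if
\[
\sum_iw_iv_i=0,\qquad\sum_iw_iQ(v_i)=0 .
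\]

\begin{lemma}\label{oscillation}
Let $(w_i,v_i)_{i\le r}$ be bounded $\mathcal P$-measurable processes that are balanced a.e. Let $A\in\mathcal P$ and $\varepsilon>0$. There are a $\mathcal P$-measurable index $I\in\{1,\dots,r\}$ and an It\^o process $X$, with drift $\phi$ and integrand $\zeta$, such that $X_T=0$ and
\[
|X|\le\varepsilon,\qquad|\phi|\le\varepsilon,\qquad\|\zeta-v_I\|_2\le\varepsilon,\qquad|A\cap\{I=1\}|\ge\|1_Aw_1\|_1-\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to constant data.} By Lemma \ref{basic}(i), we can approximate $(w,v,1_A)$ boundedly and in measure by processes that are constant on the cells of a finite partition. Their values can be taken in the range of $(w,v,1_A)$, so that they are balanced.

It is therefore enough to treat constant $(w,v)$ on an interval $[t_0,t_1]$, with $A=[t_0,t_1]\times\Omega$, subject to two requirements. The process $X$ must vanish at $t_0$ and $t_1$. The objects constructed at time $t$ must depend only on the increments of $W$ in $[t_0,t]$ and of $B$ in $[t,t_1]$. For a cell $(t_0,t_1]\times E$, the factor $1_E$ is then independent of these objects and passes under both stochastic integrals, and we add the processes $1_EX$ over all cells. To simplify the notation we take $[t_0,t_1]=[0,1]$.

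\emph{Step 2: the phases.} Fix $M\ge2$. Let $i_1,\dots,i_M$ be $1$-periodic step functions which, on $[0,1)$ with Lebesgue measure, are independent with law $w$. For an integer $n$, put
\[
v^k_t=(\sigma^k_t,\tau^k_t)=v_{i_k(nt)},\qquad x^k_t=\int_0^t\sigma^k_s\dW_s+\int_t^1\tau^k_s\dB_s .
\]
Each $x^k$ is an It\^o process with zero drift and integrand $v^k$. Since the family is balanced, $Q(v^k,v^j)$ has mean zero over a period, both for $k=j$ and for $k\ne j$. Hence
\begin{equation}\label{averages}
q^{kj}_t:=\int_0^tQ(v^k_s,v^j_s)\,\dd s=O(1/n),\qquad\int_0^1\Big|\frac1M\sum_kv^k_t\Big|^2\dd t=\frac1M\sum_iw_i|v_i|^2 .
\end{equation}

\emph{Step 3: the profile.} On $\R^M$ define
\[
\Phi_0(x)=\max_kx_k-\frac1M\sum_kx_k,\qquad\Phi(x)=\min_{j\in\mathbb Z^M}\Phi_0(x-j).
\]
This is a periodic version of the pyramids used for scalar differential inclusions [2]. The function $\Phi_0$ is constant along $\mathbf 1=(1,\dots,1)$ and coercive on $\mathbf 1^\perp$. So the minimum locally involves only finitely many distinct functions. Thus $\Phi$ is periodic, Lipschitz and piecewise affine. For almost every $x$ we have $\nabla\Phi(x)=\mathbf e_{k(x)}-\mathbf 1/M$, where $\mathbf e_k$ are the unit vectors and $k(\cdot)$ is a periodic Borel index. Let $\Psi$ be a mollification of $\Phi$.

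\emph{Step 4: the process.} Let $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, let $N\ge1$ and let $\theta\in[0,1]^M$. Put
\begin{gather*}
X_t=\chi(t)\Big[\frac1N\Psi(Nx_t+\theta)-\frac N2\sum_{k,j}q^{kj}_t\,\partial_{kj}\Psi(Nx_t+\theta)\Big],\\
I_t=i_{k(Nx_t+\theta)}(nt).
\end{gather*}
Apply Proposition \ref{PP}(ii). The time derivative of $q^{kj}$ cancels the second order term produced by $N^{-1}\Psi(Nx_t+\theta)$. For fixed $M$, $\Psi$ and $\chi$, we obtain, uniformly in $(t,\omega,\theta)$,
\begin{gather*}
|X|+|\phi|=O(1/N)+O(N^3/n),\\
\zeta_t=\chi(t)\sum_k\partial_k\Psi(Nx_t+\theta)v^k_t+O(N^2/n).
\end{gather*}
On the other hand, for almost every $\theta$,
\[
\sum_k\partial_k\Phi(Nx_t+\theta)v^k_t=v_{I_t}-\frac1M\sum_kv^k_t .
\]

Let $D(\theta)=\|\zeta-v_I\|_2^2$ and $H(\theta)=|\{I=1\}|\in[0,1]$. If $\theta$ is uniformly distributed, then $Nx_t+\theta$ is uniform modulo $\mathbb Z^M$ for each $(t,\omega)$. Hence $\int H\,\dd\theta=w_1$, and the mean square error caused by the mollification is controlled by $\|\nabla\Psi-\nabla\Phi\|_{L^2([0,1]^M)}^2$.

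Given $\delta>0$, choose in this order: $M$ large, $\Psi$ close to $\Phi$, $\chi$ close to $1$ in $L^2$, $N$ large and $n$ large. By \eqref{averages} we can arrange that $|X|+|\phi|\le\delta$ and $\int D\,\dd\theta\le\delta^2$. Some $\theta$ then satisfies $H(\theta)-D(\theta)/\delta\ge w_1-\delta$. For this $\theta$ we have $H(\theta)\ge w_1-\delta$ and $D(\theta)\le\delta(1+\delta)$. Taking $\delta$ small completes the proof.
\end{proof}

\subsection{Exact solutions}

Let $\overline{\mathcal R}$ be the closure of $\mathcal R$ in the Banach space $C([0,T];L^1(\Omega))$, whose norm is $\|\cdot\|_*$. We can now prove the first main result.

\begin{theorem}[\textbf{Existence}]\label{existence}
Assume (H1)--(H2). Then \eqref{eq} has a solution. Moreover, the first components of the solutions contain a dense $G_\delta$ subset of $\overline{\mathcal R}$.
\end{theorem}

\begin{proof}
\emph{Step 1: points of continuity.} The space $\overline{\mathcal R}$ is complete and nonempty. By \eqref{hullgrowth} and Lemma \ref{basic}, it is contained in $\mathcal I$, and the map $Y\mapsto\zeta(Y)\in M^2$ is bounded and weakly continuous on it. Composing with finite dimensional orthogonal projections, we see that this map is a pointwise limit of strongly continuous maps. By Proposition \ref{tools}(iii), its points of strong continuity form a dense $G_\delta$ set.

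Let $Y$ be such a point, and write $\zeta=\zeta(Y)=(Z,U)$. There are relaxed solutions that converge to $Y$ and whose integrands converge strongly to $\zeta$. Lemma \ref{closed} shows that $Y\in\mathcal R$. It remains to prove that $U=g(\cdot,Y,Z)$ a.e.

Suppose that this fails on a set $A\in\mathcal P$ with $|A|>0$. On $A$, choose measurably $w_i$, $z_i$ and $m'=(z',u')$ as in Lemma \ref{avoid}, for $y=Y$ and $m=\zeta$. Shrinking $A$, we assume that all these processes, as well as $a$, $Y$ and $\zeta$, are bounded on $A$.

\emph{Step 2: balancing.} On $A$, put $V=\sum_iw_iQ(\gamma_Y(z_i)-\zeta)\le0$. We add one distant point to make the family balanced. For large $n$, let $z_{r+1}\in\R^d$ be a constant vector of length $n$, and put
\[
b^n=\gamma_Y(z_{r+1})-\zeta,\qquad\beta^n=-V/Q(b^n).
\]
By \eqref{growth}, $Q(b^n)\ge n^2/C$ and $|b^n|\le Cn$ on $A$. Hence $0\le\beta^n\le C/n^2$. Define
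\begin{gather*}
w^n_i=(1-\beta^n)w_i\quad(i\le r),\qquad w^n_{r+1}=\beta^n,\\
v^n_i=\gamma_Y(z_i)-\zeta-\beta^nb^n\quad(i\le r+1).
\end{gather*}
Then $\sum_iw^n_iv^n_i=0$ and $\sum_iw^n_iQ(v^n_i)=(1-\beta^n)\big(V+\beta^nQ(b^n)\big)=0$. Outside $A$, take $v^n_i=0$ and any fixed weights.

\emph{Step 3: an approximate solution.} Lemma \ref{oscillation}, with $\varepsilon=1/n$, gives $X^n$ and $I^n$. The sets $A_n=A\cap\{I^n=1\}$ satisfy
\begin{equation}\label{positive}
\liminf_{n\to\infty}|A_n|\ge\|1_Aw_1\|_1>0 .
\end{equation}
Let $\hat Y^n=Y+X^n$, and let $\hat\zeta^n$ be its integrand. Put $m^n=\gamma_Y(z_{I^n})$ on $A$ and $m^n=\zeta$ elsewhere. Then $m^n\in\K(Y)$ and $\|\hat\zeta^n-m^n\|_2\le C/n$.

The sequence $m^n$ is bounded in $M^2$. Indeed, \eqref{ito} with $\eta(r)=r^2$ gives $\E\int_0^TQ(\hat\zeta^n)\,\dd t\le C$, so that $\E\int_0^TQ(m^n)\,\dd t\le C(1+\|m^n\|_2)$. By \eqref{hullgrowth}, the last integral is at least $\|m^n\|_2^2/C-C$.

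\emph{Step 4: correction to a relaxed solution.} Let $\tilde m^n=m'$ on $A_n$ and $\tilde m^n=m^n$ elsewhere. By \eqref{miss}, $Q(m^n-\tilde m^n)\ge0$. Lemma \ref{selection}, with $\bar y=Y$, gives a selection $h_n$ whose graph passes through $m^n$ and $\tilde m^n$. Let $Y^n=Y^{h_n}\in\mathcal R$, with integrand $\zeta^n=(Z^n,U^n)$. By \eqref{C},
\[
-Q(\zeta^n-m^n)\le k^n|Y^n-Y|\le k^n\big(|Y^n-\hat Y^n|+1/n\big),
\]
where $k^n=\kappa\,\rho(Y^n,Z^n)\,(a+|Y|+|m^n|)$ is bounded in $L^1$. Apply Lemma \ref{stability} to $Y^n-\hat Y^n$, with
\[
k=k^n,\qquad e_1=\frac{L+1}n,\qquad e_2=\frac{k^n}n+\big|Q(\zeta^n-\hat\zeta^n)-Q(\zeta^n-m^n)\big| .
\]
Here $\|e_1\|_1+\|e_2\|_1\le C/n$. Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\|Y^n-Y\|_*\to0$. Since $Y$ is a point of continuity, $\zeta^n\to\zeta$ strongly in $M^2$.

\emph{Step 5: contradiction.} On $A_n$ the graph of $h_n(\cdot,Y,\cdot)$ passes through $m'$. So \eqref{C} gives
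\[
Q(\zeta^n-m')+\kappa|Y^n-Y|\,\rho(Y^n,Z^n)\rho(Y,z')\ge0\quad\text{on }A_n .
\]
On $A$, the left side converges in measure to $Q(\zeta-m')$, which is strictly negative by \eqref{miss}. Hence $|A_n|\to0$, contrary to \eqref{positive}. Therefore $(Y,Z)$ solves \eqref{eq}.
\end{proof}

\section{A necessary and sufficient condition for uniqueness}

The second main result decides uniqueness for each individual terminal value.

\begin{theorem}[\textbf{Uniqueness criterion}]\label{uniqueness}
Assume (H1)--(H2), and let $(Y,Z)$ be a solution of \eqref{eq}.

\emph{(i)} If \eqref{criterion} holds a.e., then $(Y,Z)$ is the only solution. Moreover, every solution $(Y',Z')$ with terminal value $\xi'\in L^2(\Omega,\mathcal F_T,P)$ satisfies
\[
\sup_{0\le t\le T}\E|Y_t-Y'_t|\le e^{LT}\,\E|\xi-\xi'| .
\]

\emph{(ii)} If \eqref{criterion} fails on a set of positive measure, then \eqref{eq} has a continuum of solutions. None of their first components is isolated for $\|\cdot\|_*$.
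\end{theorem}

\begin{proof}
(i) Put $\Delta=Y'-Y$. By (H1) and \eqref{criterion},
\[
|g(\cdot,Y',Z')-g(\cdot,Y,Z)|\le L|\Delta|+|Z'-Z| .
\]
So Lemma \ref{stability} applies with $k=L^2+2L|Z'-Z|$ and $e_1=e_2=0$. Letting $\varepsilon\to0$ gives the estimate. If $\xi'=\xi$, then $Y'=Y$, and $Z'=Z$ by Lemma \ref{basic}(ii).

(ii) We first show that $\mathcal R$ has more than one element. By the continuity of $g$, there is a rational $z_0$ such that
\[
|g(\cdot,Y,z_0)-g(\cdot,Y,Z)|>|z_0-Z|
\]
on a set of positive measure. Lemma \ref{selection} gives a selection $h$ with $h(\cdot,Y,z_0)=g(\cdot,Y,z_0)$. Since $h$ is $1$-Lipschitz in $z$, we have $h(\cdot,Y,Z)\ne g(\cdot,Y,Z)$ on that set. By Lemma \ref{basic}(ii), $Y^h\ne Y$. Both processes belong to $\mathcal R$.

Next we show that $\mathcal R$ is path connected. By Lemma \ref{selection}, any two of its elements are of the form $Y^{h_0}$ and $Y^{h_1}$. For $\theta\in[0,1]$, the function $h_\theta=(1-\theta)h_0+\theta h_1$ is a selection, by Lemma \ref{closed} and the convexity of condition \eqref{C}. Also $|h_\theta-h_{\theta'}|\le2L|\theta-\theta'|\rho$. Hence Lemma \ref{stability} applies to $Y^{h_\theta}-Y^{h_{\theta'}}$, with $\|k\|_1\le C$, $e_1=0$ and $\|e_2\|_1\le C|\theta-\theta'|$. Thus $\theta\mapsto Y^{h_\theta}$ is continuous.

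It follows that $\overline{\mathcal R}$ is a complete metric space without isolated points. Every dense $G_\delta$ subset of such a space contains a Cantor set in each nonempty open set. Theorem \ref{existence} now gives both assertions.
\end{proof}

\section{Applications}

We return to the controlled system of [23, Section 5], with a generator independent of $z$. Let $v\in M^2$ be a control adapted to $W$, and let $X^v\in S^2$ be the corresponding diffusion. The backward state equation is
\begin{align*}
Y_t=\varphi(X^v_T)&+\int_t^TF(s,X^v_s,Y_s,v_s)\,\dd s\\
&+\int_t^TG(s,X^v_s,Y_s,Z_s,v_s)\dB_s-\int_t^TZ_s\dW_s .
\end{align*}
Assume that the coefficients are Borel, that $\varphi$ and $F$ have linear growth, and that $F$ and $G$ are uniformly Lipschitz in $y$. Assume also that $G$ is continuous in $z$ and that
\[
|G(t,x,y,z,v)|\le C(1+|x|+|y|+|v|)+\alpha_1|z|\qquad\text{for some }\alpha_1<1 .
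\]
Then (H1)--(H2) hold. By Theorem \ref{existence}, every control has a state trajectory. By Theorem \ref{uniqueness}, this trajectory is unique exactly when, a.e., $Z_t$ minimizes
\[
z\longmapsto|z-Z_t|^2-|G(t,X^v_t,Y_t,z,v_t)-G(t,X^v_t,Y_t,Z_t,v_t)|^2 .
\]

The first example shows that nonuniqueness can affect the cost. The other two show the limits of our hypotheses.

\subsection{Example 1}

Let $f=0$, and let $g:\R^d\to\R^l$ be continuous with $\limsup_{|z|\to\infty}|g(z)|/|z|<1$. For $\xi=\langle z_0,W_T\rangle$, one solution is
\[
Y_t=\langle z_0,W_t\rangle+\langle g(z_0),B_T-B_t\rangle,\qquad Z_t=z_0 .
\]
By Theorem \ref{uniqueness}, it is the only one if and only if $|g(z)-g(z_0)|\le|z-z_0|$ for all $z$. Consequently, for such $f$ and $g$, \emph{the equation is uniquely solvable for every square integrable terminal value if and only if $g$ is $1$-Lipschitz}.

The criterion is global in $z$. Suppose that $g$ vanishes near $0$ and that $|g(z_1)|>|z_1|$ for some $z_1$. Then the terminal value $\xi=0$ has a continuum of solutions.

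Now take $d=l=1$, $\xi=0$ and $g(z)=\lambda\sin z$ with $|\lambda|>1$. For small $\varepsilon>0$, the measure $\frac23\delta_{-\varepsilon}+\frac13\delta_{2\varepsilon}$ defines an admissible state. Its mean is $m=(0,u_0)$, with
\[
u_0=\tfrac23\lambda\sin\varepsilon\,(\cos\varepsilon-1)\ne0 .
\]
By Lemma \ref{closed}, $\theta u_0(B_T-B_t)$ is a relaxed solution for every $\theta\in[0,1]$. By Theorem \ref{existence}, every number in $[0,|u_0|\,\E|B_T|]$ is a limit of values of the cost $\E|Y_0|$ along exact solutions. Thus a bounded smooth noise coefficient need not determine the cost.

\subsection{Example 2}

Theorem \ref{existence} is false for $\alpha=1$. Let $d=l=1$, $f=0$, $g(z)=z$ and $\xi=\operatorname{sgn}W_T$. Suppose that a solution exists. Its integrand satisfies $Q(\zeta)=0$, so by \eqref{ito} the law of $Y_t$ does not depend on $t$. Hence $Y$ is a continuous process with values in $\{-1,1\}$, and $Y_0=\xi$. This is impossible, since $Y_0$ is independent of $W$.

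\subsection{Example 3}

Theorem \ref{uniqueness}(i) is false for Lipschitz generators depending on $z$. In \eqref{general} take $d=l=1$, $\xi=0$, $f(z)=|z|$ and $g(z)=\max(-1,\min(z,1))$. The coefficient $g$ is bounded and $1$-Lipschitz, and $(0,0)$ is a solution.

The process $x_t=W_t+B_T-B_t$ has integrand $(1,1)$. So Proposition \ref{PP}(ii) contains no second order term for smooth functions of $(t,x_t)$. Since $x_t$ has a density, the formula extends by mollification to the Lipschitz function $u(t,x)=(T-t-|x|)^+$. Almost everywhere we have $-\partial_tu=|\partial_xu|$ and $|\partial_xu|\le1$. Therefore
\[
Y_t=(T-t-|x_t|)^+,\qquad Z_t=\partial_xu(t,x_t)
\]
is a second solution.

\end{document}
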